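# Annealing and the Hardness of the First Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In Deterministic Annealing and in the Information Distortion problem, an eigenvalue gives the point $\beta^*$ at which the uniform quantizer loses stability. The point $\beta_c$ at which it stops being optimal can come earlier. For every fixed number of classes $N\ge3$, we prove that it is NP-hard to estimate $\beta_c$ within any factor smaller than $1/(2\log\frac N{N-1})\approx N/2$. For Deterministic Annealing without a mass constraint the eigenvalue achieves this factor, so it is an optimal polynomial time estimate unless P = NP. For Information Distortion it is optimal up to a factor of two.

## 1 Introduction

We consider the problems

$$\max_{q\in\Delta}\ H(Y_N|Y)+\beta D(q),\tag{1}$$

where $\Delta$ is the set of stochastic maps from a finite source $Y$ to $N$ classes, and $D$ comes from Deterministic Annealing [2] or from Information Distortion [3]. The uniform quantizer $q_{1/N}$ solves (1) exactly when $\beta$ lies in an interval $[0,\beta_c]$.

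Parker, Gedeon and Dimitrov [1] approach (1) by following $q_{1/N}$ until it loses stability at some $\beta^*$, and then switching branches. Their Theorem 3 computes $\beta^*$ from an eigenvalue. Their Theorem 5 concerns the direction of the new branches. They exhibit a subcritical branch, and such first order transitions are studied further in [4]. Since $\beta_c$ can be smaller than $\beta^*$, one would like to improve these local theorems to global ones that locate $\beta_c$ and give the order of the transition there.

We determine how far an efficient method can go in this direction. For $N\ge3$ it is NP-hard to tell a continuous transition at $\beta^*$ from a first order transition at about $2\beta^*/N$. In Deterministic Annealing the gap that we prove hard is the largest that can occur.

Earlier hardness results concern the optimal value. Mumey and Gedeon [5] treat exact mutual information quantization, and Cicalese and Laber [6] prove APX-hardness of minimizing the conditional entropy. Bruno and Vaccaro [7] prove that the Information Bottleneck [8] is NP-hard to solve to inverse polynomial additive error. We know of no earlier inapproximability result for the location of the transition.

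Section 2 states the results, section 3 constructs the hard sources, and section 4 proves the matching estimate.

## 2 The cost functions

Write $Z=Y_N$, $q_z(y)=q(z|y)$ and $p_z=Eq_z$. Terms with $p_z=0$ in a denominator are omitted. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $E[g;A]=E[g1_A]$. Put

$$\kappa_N=\log\frac N{N-1},\qquad h(x)=x\log x-x+1.$$

The entropy lost by leaving $q_{1/N}$ is

$$C(q):=\log N-H(Z|Y)=\frac1N\sum_z Eh(Nq_z).\tag{2}$$

It vanishes only at $q_{1/N}$. A random sign with mean $\xi$ has entropy $\log2-\varphi(\xi)$, where

$$\varphi(\xi)=\sum_{n\ge1}\frac{\xi^{2n}}{2n(2n-1)},\qquad \frac{\xi^2}2\le\varphi(\xi)\le(1+\xi^2)\frac{\xi^2}2 .\tag{3}$$

### 2.1 The two distortion functions

In *Deterministic Annealing*, each $y$ carries a vector $\Phi(y)\in\mathbb R^d$, and we assume $E\Phi=0$. When each class is represented by its centroid, the mean squared error is $E|\Phi|^2-J(q)$, where

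$$J(q)=\sum_z\frac{|E[q_z\Phi]|^2}{p_z}.$$

We therefore take $D=J$. This is the maximal entropy formulation, without a mass constraint. Rose's critical value [2] is $\beta^*=1/(2\lambda_{\max})$, where $\lambda_{\max}$ is the largest eigenvalue of the covariance of $\Phi$.

In *Information Distortion*, we are given $p(x,y)$ and take $D(q)=I(X;Z)$. Here $\beta^*=1/\lambda_2$, where $\lambda_2$ is the second eigenvalue of the chain $Y\to X\to Y$ [1, Theorem 3]. Equivalently, $\lambda_2$ is the maximum of $\operatorname{Var}E[g(Y)|X]/\operatorname{Var}g(Y)$.

The data are rational, the alphabet sizes and $d$ are part of the input, and $D$ is not identically zero.

### 2.2 The first transition

In both problems $D(q_{1/N})=0$, so

$$\beta_c=\inf\{C(q)/D(q):D(q)>0\}\le\beta^*.$$

The transition is *continuous* if the maximizers of (1) tend to $q_{1/N}$ as $\beta\downarrow\beta_c$. By compactness, this holds when $q_{1/N}$ is the only maximizer at $\beta_c$. The transition is *first order* if the maximizers stay away from $q_{1/N}$. This holds when $\beta_c<\beta^*$, since $q_{1/N}$ is then a nondegenerate local maximum for $\beta$ near $\beta_c$.

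**Theorem 1** *Fix $N\ge3$ and $0<\epsilon<1/10$. For each of the two problems it is NP-hard to distinguish between the following cases:*

*(a) $\beta_c\le(2\kappa_N+\epsilon)\beta^*$, and the transition is first order;*

*(b) $\beta_c=\beta^*$, and the transition is continuous.*

*This holds even if the eigenvalue defining $\beta^*$ is simple and, for Information Distortion, even if*

$$|p(x,y)-p(x)p(y)|\le\epsilon\,p(x)p(y)\quad\text{for all }x,y.\tag{4}$$

The following estimate shows how little room Theorem 1 leaves.

**Proposition 2** *For Deterministic Annealing, $\beta_c=\beta^*$ if $N=2$, and $\beta_c\ge2\kappa_N\beta^*$ if $N\ge3$. For Information Distortion with $N\ge3$, $\beta_c\ge\kappa_N\beta^*$, and under (4), $\beta_c\ge2(1-\epsilon)\kappa_N\beta^*$.*

An algorithm *estimates $\beta_c$ within the factor $\alpha$* if it returns $\beta_0$ with $\beta_0\le\beta_c\le\alpha\beta_0$. Such a $\beta_0$ is a valid point at which to start annealing from $q_{1/N}$. Eigenvalues can be approximated in polynomial time, so the two statements give the following.

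**Corollary 3** *Fix $N\ge3$. For both problems, estimating $\beta_c$ within a constant factor $\alpha<1/(2\kappa_N)$ is NP-hard. Every $\alpha>1/(2\kappa_N)$ is achievable in polynomial time for Deterministic Annealing, and every $\alpha>1/\kappa_N$ for Information Distortion.*

The threshold $1/(2\kappa_N)$ lies between $(N-1)/2$ and $N/2$. It is about $1.233$ for three classes and $1.738$ for four.

## 3 Constructing hard sources

An early transition occurs when one class can profit from moving onto a small set of points. We first show that such sets are hard to detect.

**Theorem 4** *Fix $0<\delta<1$. Given a rational distribution $p$ on a finite set $Y$, rational vectors $\Phi(y)$ with $E\Phi=0$, and a rational $\lambda>0$ with $\operatorname{Cov}\Phi\preceq\lambda I$, it is NP-hard to distinguish between the following cases:*

*(a) some $A\subset Y$ with $0<p(A)\le\delta$ satisfies $|E[\Phi;A]|^2\ge(1-\delta)\lambda\,p(A)$;*

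*(b) every $A\subset Y$ satisfies $|E[\Phi;A]|^2\le\delta\lambda\,p(A)$.*

This resembles the small set expansion problem [9], except that the kernel $\langle\Phi(y),\Phi(y')\rangle$ has both signs. It is also close to the ratio problem of Bhaskara et al. [10], who rule out constant factors under a hypothesis on random formulas.

Following Guruswami et al. [11] and Briët, Regev and Saket [12], we turn Label Cover into a linear subspace. The difficulty is that (b) covers arbitrarily small sets, so vectors supported on a small part of the instance cannot be ignored. Bhattiprolu [13] discusses this obstacle for a related problem. We allow such vectors, but spread their squared norm over many orders of magnitude, so that no set captures much of it.

### 3.1 A subspace without large coordinates

An instance of *Label Cover* is a biregular bipartite graph on $U\cup V$ with a map $\pi_{uv}:[R]\to[R]$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that one labeling satisfies. For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value $1$ from value at most $\zeta$ [14, 15, 16].

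Given $\eta>0$, take $\zeta=\eta/4$, the corresponding $R$, and integers $k\ge4/\eta$ and $t\ge2R^k/\eta$. We use $t\times k$ arrays of vertices. The rows provide smoothness in the sense of Khot [17], and the columns act like the confusing questions of Feige and Kilian [18].

Let $\mathcal S=U^{t\times k}$ and $\Sigma=[R]^{t\times k}$. A subscript $-j$ deletes row $j$ of an array. Let $\mathcal T$ be the set of triples $T=(j,S_{-j},v)$ with $j\in[t]$, $S\in\mathcal S$ and $v\in V$. Introduce real variables $\mu_S(a)$ for $a\in\Sigma$, and $\nu_T(b,\sigma)$ for $b\in[R]^{(t-1)\times k}$ and $\sigma\in[R]$. Let $W$ be the space of pairs $(\mu,\nu)$ such that

$$\nu_{(j,S_{-j},v)}(b,\sigma)=\sum_{a:\ a_{-j}=b,\ \pi_{S_{ji}v}(a_{ji})=\sigma}\mu_S(a)\tag{5}$$

for all $S,j,i,b,\sigma$ and every neighbor $v$ of $S_{ji}$. With $S$ and $T$ uniform, write $\|\mu\|^2=E_S|\mu_S|^2$ and $\|\nu\|^2=E_T|\nu_T|^2$. Let $|\mu_S|_\infty=\max_a|\mu_S(a)|$.

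**Lemma 5** *If the value is $1$, then $W$ contains a pair in which every $\mu_S$ and every $\nu_T$ is a standard basis vector. If the value is at most $\zeta$, then every pair in $W$ satisfies*

$$E_S|\mu_S|_\infty^2\le\eta\,(\|\mu\|^2+\|\nu\|^2).$$

*Proof.* For the first claim, put a unit mass on the labels given by a satisfying labeling.

For the second, choose for each $S$ an array $a$ attaining $|\mu_S|_\infty$. Let $e_j(S)$ be the sum of $|\mu_S(a')|$ over the arrays $a'\ne a$ with $a'_{-j}=a_{-j}$. These sets of arrays are disjoint for different $j$, and each has fewer than $R^k$ elements. Hence

$$\sum_j e_j(S)^2\le R^k|\mu_S|^2.\tag{6}$$

Fix $j$ and $S_{-j}$, and define

$$\omega_v(\sigma)=\max_b|\nu_{(j,S_{-j},v)}(b,\sigma)|,\qquad m(u)=\max_{c\in[R]}E_{v\sim u}\,\omega_v(\pi_{uv}(c)),\qquad \Omega=E_v|\omega_v|^2 .$$

Isolate $\mu_S(a)$ in (5) and average over $i$ and $v$. This gives

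$$|\mu_S|_\infty\le\frac1k\sum_{i=1}^k m(S_{ji})+e_j(S).\tag{7}$$

By Jensen's inequality and biregularity, $E_um(u)^2\le\Omega$. We bound the first moment by a collision probability, as in [19]. Let $c(u)$ attain $m(u)$, and let $P_v$ be the law of $\pi_{uv}(c(u))$ for a random neighbor $u$ of $v$. Labeling $v$ by the mode of $P_v$ shows that

$$E_v|P_v|^2\le E_v\max_\sigma P_v(\sigma)\le\zeta.$$

Therefore $E_um(u)=E_v\langle P_v,\omega_v\rangle\le\sqrt{\zeta\Omega}$.

The $k$ entries of row $j$ are independent, so the average in (7) has second moment at most $(\zeta+1/k)\Omega$. The mean of $\Omega$ over $j$ and $S_{-j}$ is at most $\|\nu\|^2$. Square (7), average over $S$ and $j$, and use (6):

$$E_S|\mu_S|_\infty^2\le2\Big(\zeta+\frac1k\Big)\|\nu\|^2+\frac{2R^k}t\|\mu\|^2 .$$

Both coefficients are at most $\eta$. ∎

### 3.2 Sampling at many densities

We evaluate each $\mu_S$ on a biased long code [20], using $L$ different biases. A basis vector takes values near $0$ and $1$ at every bias. A diffuse vector takes values whose size changes with the bias.

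*Proof of Theorem 4.* Take an integer $L\ge28/\delta$, and construct $W$ with $\eta=4^{-L}/(4L^2)$. Put $s=L/\sum_{l=1}^L4^l$, so that $s\le1/L$.

A point of the source is a triple $y=(S,l,B)$. The array $S$ is uniform. Independently, the level $l\in[L]$ has probability $s4^l/L$. Given $S$ and $l$, the table $B\in\{0,1\}^\Sigma$ has independent entries with mean $4^{-l}$. For $w=(\mu,\nu)\in W$ define

$$g_w(y)=\sum_a\mu_S(a)\,(B(a)-4^{-l}).$$

Then $Eg_w=0$, $E[g_w^2\mid S,l]\le4^{-l}|\mu_S|^2$, and $E[g_w^2\mid S]\le s|\mu_S|^2$.

Choose an integer power $c$ of two such that $\tau=c^2|\mathcal T|/|\mathcal S|$ lies in $[\frac1{4L},\frac1L]$. Embed $W$ in $\mathbb R^d$ by $w\mapsto(\mu,c\nu)$. Then

$$|w|^2=|\mathcal S|\,\|w\|^2,\qquad\text{where }\|w\|^2:=\|\mu\|^2+\tau\|\nu\|^2 .$$

Let $\Phi(y)\in W$ be the vector with $\langle\Phi(y),w\rangle=g_w(y)$ for all $w\in W$, and let $\lambda=s/|\mathcal S|$. Then $E\Phi=0$ and $\operatorname{Cov}\Phi\preceq\lambda I$. Since $L,R,k,t$ are constants, the source has polynomial size. The vectors $\Phi(y)$ are computed by rational linear algebra in polynomial time.

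Suppose the value is $1$. Take the pair $w$ from Lemma 5, with $\mu_S$ the unit mass at $a_S$, and let $A=\{y:B(a_S)=1\}$. Then

$$p(A)=s,\qquad E[g_w;A]=\frac sL\sum_l(1-4^{-l})\ge s\Big(1-\frac1{3L}\Big),\qquad\|w\|^2\le1+\frac1L .$$

Thus $|E[\Phi;A]|^2\ge E[g_w;A]^2/|w|^2\ge(1-2/L)\lambda\,p(A)$, which gives (a).

Suppose the value is at most $\zeta$. Let $\|w\|=1$ and $g=g_w$. We claim that

$$\theta\,E[\,|g|;\,|g|>\theta]\le 7s/L\qquad\text{for all }\theta>0.\tag{8}$$

Call $S$ *diffuse* if $|\mu_S|_\infty^2\le4^{-L}|\mu_S|^2$. Since $\theta|g|\le g^2$ on the event $|g|>\theta$, Lemma 5 shows that the arrays which are not diffuse contribute at most

$$s\,4^LE_S|\mu_S|_\infty^2\le s\,4^L\eta\cdot4L=s/L .$$

Now let $S$ be diffuse with $\mu_S\neq0$. Independence of the entries of $B$ gives

$$E[g^4\mid S,l]\le3\cdot4^{-2l}|\mu_S|^4+4^{-l}|\mu_S|^2|\mu_S|_\infty^2\le4\cdot4^{-2l}|\mu_S|^4 .$$

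Put $x_l=2^{-l}|\mu_S|/\theta$. The variable $\theta|g|1_{|g|>\theta}$ is at most $\theta|g|$ and at most $g^4/\theta^2$. Its mean given $S$ and $l$ is therefore at most

$$4^{-l}|\mu_S|^2\min(1/x_l,\ 4x_l^2).$$

The $x_l$ form a geometric sequence with ratio $1/2$. The minima sum to at most $4$ over the levels with $x_l\ge1/2$, and to at most $4/3$ over the others. After averaging over $l$ and $S$, the diffuse arrays contribute at most $6s\|\mu\|^2/L\le6s/L$. This proves (8).

For any set $A$, (8) gives $|E[g;A]|\le\theta p(A)+7s/(L\theta)$. Optimizing $\theta$ yields $E[g;A]^2\le28s\,p(A)/L$. The vector $E[\Phi;A]$ lies in $W$, so maximizing over $w$ gives $|E[\Phi;A]|^2\le(28/L)\lambda\,p(A)$. This is (b). ∎

### 3.3 The cost of leaving the uniform quantizer

We next pass from sets to soft quantizers.

**Lemma 6** *Let $N\ge2$, $0<\gamma\le1/10$ and $\delta\le\gamma^4/(6N^2)$. In case (a) of Theorem 4, some $q$ satisfies*

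$$J(q)\ge(1-\delta)\lambda\qquad\text{and}\qquad C(q)\le\kappa_N+\delta\log N .$$

*In case (b), every $q$ satisfies*

$$J(q)\le N\delta\lambda\qquad\text{and}\qquad J(q)\le2(1+5\gamma)\lambda\,C(q).$$

*Proof.* In case (a), assign $A$ to the first class, and spread every other point evenly over the remaining classes. The first term of $J$ is at least $(1-\delta)\lambda$, and $C=\kappa_N+p(A)\log(N-1)$.

In case (b), rescale so that $\lambda=1$. For a function $0\le\psi\le1$, integration over its level sets gives

$$|E[\psi\Phi]|\le\int_0^1\sqrt{\delta\,p(\psi>r)}\,dr\le\sqrt{\delta\,E\psi}.\tag{9}$$

Taking $\psi=q_z$ proves the first bound.

For the second bound, let $f=Nq_z$ and $K=Eh(f)$. By (2) it suffices to show that

$$|E[f\Phi]|^2/Ef\le2(1+5\gamma)K.\tag{10}$$

Since $h''(x)=1/x$, we have $h(x)\ge(x-1)^2/(2+2\gamma)$ when $|x-1|\le\gamma$. By convexity, $h(x)\ge\gamma^2/3$ for all other $x\ge0$.

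If $Ef<1-\gamma$, then $K\ge h(Ef)\ge\gamma^2/3$. By (9), the left side of (10) is at most $N\delta\le\gamma^2/3$, so (10) holds.

If $Ef\ge1-\gamma$, let $M=\{|f-1|>\gamma\}$ and write $f-1=u+v$ with $v=(f-1)1_M$. Then $Eu^2\le2(1+\gamma)K$ and $p(M)\le3K/\gamma^2$. Apply the covariance bound to $u$, and apply (9) to the positive and negative parts of $v/N$. We obtain

$$|E[f\Phi]|\le\sqrt{Eu^2}+2N\sqrt{\delta\,p(M)}\le\sqrt{2K}\,\big(\sqrt{1+\gamma}+\gamma\big)\le\sqrt{2K}\,\Big(1+\frac{3\gamma}2\Big).$$

Now (10) follows from $(1+3\gamma/2)^2\le(1+5\gamma)(1-\gamma)$. ∎

### 3.4 Hiding the transition

*Proof of Theorem 1.* Take a rational $0<\gamma\le1/10$, put $\delta=\gamma^4/(6N^2)$, and start from an instance of Theorem 4. We first define a base problem, with distortion function $D_0$, and a number $\Lambda_0$.

For Deterministic Annealing, let $D_0=J$ and $\Lambda_0=2\lambda$.

For Information Distortion, let $X$ take values in $[d]\times\{\pm\}$, with

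$$p(i,\pm\,|\,y)=\frac{1\pm r\Phi_i(y)}{2d},\qquad\Lambda_0=\frac{r^2\lambda}d .$$

Here $r>0$ is a rational number of polynomial size, small enough that $r|\Phi_i(y)|\le\gamma$ for all $i,y$ and $2\Lambda_0\le\gamma^2$. The variable $X$ is uniform, and

$$\operatorname{Var}E[g|X]=\frac{r^2}d|E[g\Phi]|^2,\qquad D_0(q)=I(X;Z)=\sum_z\frac{p_z}d\sum_i\varphi\big(rE[\Phi_i|Z=z]\big).$$

In both problems, the reciprocal of the base critical value is therefore at most $\Lambda_0$, and by (3),

$$\frac{\Lambda_0}{2\lambda}J\le D_0\le(1+\gamma^2)\frac{\Lambda_0}{2\lambda}J.\tag{11}$$

Now enlarge the source to $(Y,Y_0)$, where $Y_0$ is an independent uniform sign.

- For Deterministic Annealing, use the vector $(\Phi(Y),\rho Y_0)$ and put $\Lambda=2\rho^2$.
- For Information Distortion, replace $X$ by $(X,X_0)$, where $X_0$ is $Y_0$ times an independent sign of mean $\rho$, and put $\Lambda=\rho^2$.

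Choose a rational $\rho>0$ with $(1+6\gamma)\Lambda_0\le\Lambda\le(1+7\gamma)\Lambda_0$. In the first problem the new covariance is block diagonal, and in the second the new chain is a tensor product. In either case $\beta^*=1/\Lambda$ and its eigenvalue is simple. For Information Distortion we have $\rho\le\gamma$, so (4) holds once $3\gamma\le\epsilon$.

In case (a), use the quantizer of Lemma 6 and ignore $Y_0$. By (11),

$$\frac{\beta_c}{\beta^*}\le\frac{2(1+7\gamma)(\kappa_N+\delta\log N)}{1-\delta}.$$

For small $\gamma$ this is at most $2\kappa_N+\epsilon$, which is less than $1$.

In case (b), let $q$ be any quantizer of $(Y,Y_0)$. Let $\bar q$ be its average over $Y_0$, and put $\xi=E[Y_0|Y,Z]$. The chain rule gives

$$C(q)=C(\bar q)+I(Y_0;Z|Y)=C(\bar q)+E\varphi(\xi).$$

For Deterministic Annealing, $D(q)-D_0(\bar q)=\rho^2E\big(E[Y_0|Z]^2\big)\le\rho^2E\xi^2$. For Information Distortion,

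$$D(q)-D_0(\bar q)=I(X_0;Z|X)\le\log2-H(X_0|X,Y,Z)=E\varphi(\rho\xi).$$

By the series in (3), both differences are at most $\Lambda E\varphi(\xi)$, with strict inequality unless $\xi=0$ almost surely. Lemma 6 and (11) give

$$D_0(\bar q)\le(1+\gamma^2)(1+5\gamma)\Lambda_0\,C(\bar q),$$

and the coefficient is less than $\Lambda$. Adding the two estimates, we find $\beta^*D(q)<C(q)$ whenever $C(q)>0$. Hence $q_{1/N}$ is the only maximizer at $\beta^*$, which gives (b). ∎

In these instances the bifurcation at $\beta^*$ cannot separate the two cases. The quantizers that depend only on $Y_0$ form a set invariant under the $L^2(p)$ gradient flow, and its tangent space contains the kernel of the Hessian at $(q_{1/N},\beta^*)$. By the implicit function theorem, this set contains all nearby stationary points. The local branches are thus those of the two point source $Y_0$ in both cases.

The construction also applies to the endpoint $\mathcal B=\infty$ considered in [1].

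**Corollary 7** *For every fixed $N\ge2$, it is NP-hard to approximate $\max_{q\in\Delta}I(X;Y_N)$ within any constant factor.*

*Proof.* Use the base problem. By Lemma 6 and (11), the maximum is at least $(1-\delta)\Lambda_0/2$ in case (a) and at most $N\delta\Lambda_0$ in case (b). The constant $\delta$ can be made arbitrarily small. ∎

## 4 The matching estimate

It remains to prove Proposition 2. Let $\chi^2(q)=\sum_z\operatorname{Var}(q_z)/p_z$.

**Lemma 8** *If $N=2$ then $C(q)\ge\chi^2(q)/2$. If $N\ge3$ then $C(q)\ge\kappa_N\chi^2(q)$.*

*Proof.* By mixing $q$ with a vanishing amount of $q_{1/N}$, we may assume that all its entries are positive.

For $N=2$, put $\xi=2q_1-1$ and $s=E\xi^2$. Then

$$\chi^2=\frac{s-(E\xi)^2}{1-(E\xi)^2}\le s,\qquad C=E\varphi(\xi)\ge\frac s2+\frac{s^2}{12},\tag{12}$$

which proves the first claim.

*Binary entropy.* Let $H_b(t)$ be the binary entropy and $w(t)=t(1-t)$. Since $(1-2t)^2=1-4w$, the series in (3) shows that $H_b$ is a concave increasing function of $w$.

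We also need that $H_b/w^{2/3}$ increases on $(0,1/2)$. Topsøe [21] gives sharper bounds of this kind. With $r=t/(1-t)$, the derivative has the sign of

$$\frac{3wH_b'}{2(1-2t)}-H_b=t\,\frac{1+2r}{2(1-r)}\log\frac1r-\log(1+r).$$

The inequalities $\log\frac1r\ge\frac{2(1-r)}{1+r}$ and $\log(1+r)\le t(1+\frac r2)$ bound this below by $t(\frac r{1+r}-\frac r2)\ge0$.

*Removing one class.* Let $N\ge3$, $\kappa=\kappa_N$ and $M=\log(N-1)$. Let class 1 be the lightest, with mass $p\le1/N$. Put $x=Ew(q_1)/w(p)\in[0,1]$. The two properties of $H_b$ give $EH_b(q_1)\le H_b(p)x^{2/3}$.

Condition the joint law of $(Y,Z)$ on $Z\ne1$. This gives a source and a quantizer $q'$ with $N-1$ classes of masses $p'_z$. With expectations taken under the original source,

$$C(q)=\kappa+pM-EH_b(q_1)+(1-p)C(q'),$$

$$\chi^2(q)=1-x+E\Big[\frac{(1-q_1)^2}{1-p}\sum_{z\ne1}\frac{(q'_z-p'_z)^2}{p'_z}\Big]\le1-x+\chi^2(q').$$

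Consequently $C(q)-\kappa\chi^2(q)\ge G_1+G_2$, where

$$G_1=pM+\kappa x-H_b(p)x^{2/3},\qquad G_2=(1-p)C(q')-\kappa\chi^2(q').$$

We show that $G_1\ge0$. Gibbs' inequality gives $H_b(t)\le tM+\kappa$ for all $t$. Let $p_0=\kappa/(2M)$, which is less than $1/3$. If $p\ge p_0$, then $x^{2/3}\le(1+2x)/3$ gives $G_1\ge(1-x)(2pM-\kappa)/3\ge0$. For any $p$, minimizing over $x\geq0$ gives

$$G_1\ge p\,(M-Q(p)),\qquad Q(p)=\frac{4H_b(p)^3}{27\kappa^2p}.\tag{13}$$

The function $Q$ increases on $(0,1/3]$, because $H_b^3/w^2$ and $p(1-p)^2$ do. Also $H_b(p_0)\le3\kappa/2$, so $Q(p_0)\le M$. Hence $G_1\ge0$ for $p<p_0$ as well.

The sequence $N\kappa_N$ decreases, so $(1-p)\kappa_{N-1}\ge\kappa_N$. For $N\ge4$, the lemma for $N-1$ classes therefore gives $G_2\ge0$. By induction, only $N=3$ remains, where $\kappa=0.4054\ldots$

*Three classes with $p\le1/4$.* Applying (12) to $q'$ gives $G_2\ge(1-p)(s/2+s^2/12)-\kappa s$. This is nonnegative if $p\le1/6$. If $1/6<p\le1/4$, then

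$$G_2\ge\frac{s^2}{16}-\Big(\kappa-\frac38\Big)s\ge-4\Big(\kappa-\frac38\Big)^2>-0.004 .$$

Since $Q(1/4)<0.642$, (13) gives $G_1>(\log2-0.642)/6>0.008$. Thus $G_1+G_2>0$.

*Three classes with $p>1/4$.* Fix $y$. Under the weights $p_z$, the ratio $r_z=q(z|y)/p_z$ has mean $1$ and a variance $\sigma^2<3$, and we may suppose $\sigma>0$. By Cantelli's inequality, $r_z\le b:=1+\sqrt3\sigma$. Put $a=1-\sigma/\sqrt3>0$.

The function $r\log r$ has a negative third derivative. On $[0,b]$ it therefore lies above the quadratic that is tangent to it at $a$ and meets it at $b$. The law with mass $3/4$ at $a$ and $1/4$ at $b$ has the same first two moments as $r_z$. Hence

$$\sum_zp_zr_z\log r_z\ge\tfrac34a\log a+\tfrac14b\log b=H_b(\tfrac14)+H_b'(\tfrac14)\tfrac{b-1}4-H_b(\tfrac b4).$$

By concavity of $H_b$ in $w$, the right side is at least

$$2\log3\,\Big(\frac{b-1}4\Big)^2=\frac{3\log3}8\,\sigma^2\ge\kappa\sigma^2.$$

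Averaging over $y$ gives $C(q)\ge I(Y;Z)\ge\kappa\chi^2(q)$. ∎

*Proof of Proposition 2.* For Deterministic Annealing, $|E[q_z\Phi]|^2\le\lambda_{\max}\operatorname{Var}q_z$, so $J(q)\le\chi^2(q)/(2\beta^*)$.

For Information Distortion, let $r=p(x,z)/(p(x)p_z)$, and take expectations under $p(x)p_z$. Then $I(X;Z)=Eh(r)$ and $E(r-1)^2\le\chi^2(q)/\beta^*$. We always have $h(r)\le(r-1)^2$. Under (4) we have $r\ge1-\epsilon$, and so $h(r)\le(r-1)^2/(2-2\epsilon)$. Lemma 8 now gives each of the stated bounds. ∎

This determines the approximation threshold for Deterministic Annealing at every fixed $N$. For Information Distortion with unrestricted data, we have not closed the factor of two in Corollary 3, and we have not settled the complexity of $\beta_c$ for $N=2$. Theorem 1 does not cover the Information Bottleneck cost. There an almost empty class pays no entropy penalty, so the argument of Lemma 6 does not apply.

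## References

[1] A. E. Parker, T. Gedeon, and A. G. Dimitrov. Annealing and the rate distortion problem. *Advances in Neural Information Processing Systems*, 15, 2002.

[2] K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE*, 86(11):2210–2239, 1998.

[3] A. G. Dimitrov and J. P. Miller. Neural coding and decoding: communication channels and quantization. *Network: Computation in Neural Systems*, 12(4):441–472, 2001.

[4] A. E. Parker, A. G. Dimitrov, and T. Gedeon. Symmetry breaking in soft clustering decoding of neural codes. *IEEE Trans. Inform. Theory*, 56(2), 2010.

[5] B. Mumey and T. Gedeon. Optimal mutual information quantization is NP-complete. Neural Information Coding workshop, 2003.

[6] F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.

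[7] R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

[8] N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. *37th Allerton Conference*, 1999.

[9] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

[10] A. Bhaskara, M. Charikar, R. Manokaran, and A. Vijayaraghavan. On quadratic programming with a ratio objective. *ICALP*, 2012.

[11] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12(1), 2016.

[12] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

[13] V. Bhattiprolu. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531, 2026.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

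[15] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[16] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[17] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.

[18] U. Feige and J. Kilian. Two-prover protocols: low error at affordable rates. *SIAM J. Comput.*, 30(1), 2000.

[19] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[20] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162(1), 2005.

[21] F. Topsøe. Bounds for entropy and divergence for distributions over a two-element set. *J. Inequal. Pure Appl. Math.*, 2(2), 2001.
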